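\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Short Proof of Two Schedulability Bounds for Implicit-Deadline DAG Tasks under Global Rate-Monotonic Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A schedulability bound certifies a parallel real-time task set from two numbers, its normalized utilization $U$ and its maximum tensity $\gamma$. For sporadic DAG tasks with implicit deadlines on identical processors, a theorem of Jiang, Guan, Yang, Tang and Yi states that preemptive Global Rate-Monotonic (G-RM) scheduling meets all deadlines if $\gamma\le 1$ and $U\le(1-\gamma)(2-\gamma)/(4-\gamma)$. A capacity augmentation bound of $(7+\sqrt{33})/4\approx 3.186$ follows. Their analysis compares G-RM with ideal schedules on infinitely many processors. In this paper, we give a short, self-contained proof of both bounds that looks only at the G-RM schedule. We count jobs in two windows ending at the first missed deadline. Each window gives one inequality, and a weighted sum of the two is the bound.
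\end{abstract}

\section{Introduction}

Since the work of Liu and Layland \cite{liu1973}, closed-form schedulability bounds have been used both to admit task sets and to compare schedulers. For a parallel task modeled by a Directed Acyclic Graph (DAG), such a bound has to account for two causes of a deadline miss. The processors may have too much work, which is measured by \emph{utilization}. Or too much of the work may have to run in sequence, which is measured by \emph{tensity}, the critical path length divided by the period.

Jiang, Guan, Yang, Tang and Yi \cite{jiang2020} gave a bound in these two metrics for sporadic DAG tasks with implicit deadlines under preemptive Global Rate-Monotonic (G-RM) scheduling on identical processors. Their main theorem accepts every task set whose normalized utilization $U$ and maximum tensity $\gamma\le1$ satisfy
\[
U\le\frac{(1-\gamma)(2-\gamma)}{4-\gamma}.
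\]
Their proof, the only one we know of, passes through six lemmas. It compares G-RM, vertex by vertex, with ideal schedules of two different speeds, and then bounds the workload of an ideal schedule by a case analysis.

In this paper, we prove the same theorem by counting jobs:
\begin{itemize}
\item We derive the utilization-tensity bound above for every number of processors and the whole range of $\gamma$ (Theorem~\ref{thm:ut}). The proof uses two standard facts, each proved here in a few lines. It needs no auxiliary schedule, no induction, and no distinction between heavy and light tasks.
\item We deduce, as in \cite{jiang2020}, the capacity augmentation bound $(7+\sqrt{33})/4$ for the same model (Theorem~\ref{thm:cap}).
\end{itemize}

The idea is as follows. Suppose a job misses its deadline although the bound holds. Then some task of shorter period must run at least three jobs in the window of that job. The first of them was released long before the window and is still unfinished when the window opens, so the processors were busy before the window as well. For a suitable choice of the task, the work required in the two intervals together is more than the task set can generate.

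\section{Model}

A set $\tau=\{\tau_1,\dots,\tau_n\}$ of sporadic tasks runs on $m\ge1$ identical unit-speed processors. Task $\tau_i$ is given by a period $T_i>0$ and a finite DAG. The vertices are sequential pieces of work with worst-case execution times (WCETs), and the edges are precedence constraints. The \emph{volume} $C_i$ is the sum of all the WCETs, and the \emph{critical path length} $L_i$ is the largest sum of WCETs along a path. Tasks without work can be discarded, so we assume $C_i>0$, and hence $L_i>0$. We write
\[
u_i=\frac{C_i}{T_i},\qquad
U=\frac1m\sum_{i=1}^n u_i,\qquad
\gamma=\max_i\frac{L_i}{T_i}
\]
for the \emph{utilization} of $\tau_i$, the \emph{normalized utilization}, and the \emph{maximum tensity} (written $\gamma_{max}$ in \cite{jiang2020}).

Task $\tau_i$ releases copies of its DAG, called \emph{jobs}, at nonnegative times at least $T_i$ apart. Deadlines are \emph{implicit}: each job is due $T_i$ time units after its release. A job is \emph{pending} from its release until all its vertices have finished. An unfinished vertex of a pending job is \emph{eligible} if all its predecessors have finished. A vertex may need less time than its WCET, and one that needs no time finishes as soon as it is eligible.

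\subsection{Runtime Scheduling and Schedulability}

G-RM gives each vertex the priority of its task, with shorter periods first and ties broken arbitrarily. It runs the $m$ eligible vertices of highest priority, or all of them if there are fewer, preempting and migrating vertices as needed. We use only the following property.
\begin{itemize}
\item[(P)] Whenever an eligible vertex of $\tau_i$ is not running, all $m$ processors run vertices of tasks $\tau_j$ with $T_j\le T_i$.
\end{itemize}

The task set is \emph{schedulable} if no job misses its deadline, for any legal release times and execution times. We treat time as continuous, with finitely many scheduling events in each bounded interval. This includes the discrete-time schedules of \cite{jiang2020}. For a given schedule and an interval $I$ of length $|I|$, we denote by $W_j(I)$ the total processor time that $\tau_j$ receives in $I$.

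\section{Background and Existing Results}

This section recalls the two kinds of bound and how they were derived for G-RM. Our proofs use nothing from it except Definition~\ref{def:cap}.

\subsection{Capacity Augmentation Bound}

\begin{definition}[\cite{li2013}]\label{def:cap}
A scheduler has \emph{capacity augmentation bound} $\rho$ if it meets all deadlines of every task set with $U\le1/\rho$ and $\gamma\le1/\rho$.
\end{definition}

For G-RM in our model, Li et al.\ \cite{li2014} gave the value $2+\sqrt3\approx3.732$. Chen, Huang and Liu \cite{chen2015} lowered it to $3.62143$, and Jiang et al.\ \cite{jiang2020} to $(7+\sqrt{33})/4\approx3.186$.

\subsection{Utilization-Tensity Bound}

A utilization-tensity bound \cite{jiangEDF} lets the threshold for $U$ depend on $\gamma$. The derivation for G-RM in \cite{jiang2020} has three stages.

First, the greedy schedules on infinitely many processors of speeds $1$ and $L_k/T_k$ are introduced, where $\tau_k$ is the task that misses a deadline. An induction over two sequences of time points compares their progress with that of G-RM, in order to find an interval in which the speed-$1$ schedule does much work (Lemmas 12--14 there). Second, this work is bounded through a workload function, separately for heavy tasks ($u_i>1$) and light tasks (Lemmas 15 and 18). Third, the estimates are combined into a test (Lemma 19), which is relaxed to the closed form.

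The induction is the delicate step. It treats vertices that the slower ideal schedule runs at one time as available to G-RM at another, possibly earlier, time, and it does not discuss whether their jobs have been released by then. The proof below is independent of this step.

\section{Straightforward Results for G-RM}

We need one lower bound and one upper bound on the work done in an interval. The lower bound is Graham's list-scheduling argument \cite{graham1969}; a version of it is also Lemma 12 of \cite{jiang2020}.

\begin{lemma}\label{lem:lower}
If a job of $\tau_i$ is pending throughout an interval $I$ of a G-RM schedule, then
\[
\sum_{j:\,T_j\le T_i}W_j(I)\ \ge\ m|I|-(m-1)L_i\ \ge\ m(|I|-\gamma T_i).
\]
\end{lemma}

\begin{proof}
Let $Y$ be the total time in $I$ during which all eligible vertices of the job are running. Weight the unfinished vertices of the job by their remaining execution times. The largest weight of a path among them is at most $L_i$ and never increases. Every maximal such path starts at an eligible vertex, so the largest weight falls at unit rate while all eligible vertices run. Hence $Y\le L_i$.

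During these $Y$ time units, at least one processor runs $\tau_i$. During the rest of $I$, by (P), all $m$ processors run tasks with $T_j\le T_i$. The sum is therefore at least $Y+m(|I|-Y)\ge m|I|-(m-1)L_i$. The second inequality follows from $L_i\le\gamma T_i$.
\end{proof}

The upper bound is the usual count of the jobs that can overlap an interval.

\begin{lemma}\label{lem:upper}
Suppose that no deadline earlier than $d$ is missed. Then for every task $\tau_j$ and every interval $I=[a,d)$ with $a<d$,
\[
W_j(I)<u_j(|I|+2T_j).
\]
\end{lemma}

\begin{proof}
Let $N$ jobs of $\tau_j$ execute in $I$. A job released at or before $a-T_j$ is due by $a$, so it has finished by $a$. Thus the $N$ jobs are released in $(a-T_j,d)$, which gives $(N-1)T_j<|I|+T_j$. Hence $W_j(I)\le NC_j=u_jNT_j<u_j(|I|+2T_j)$.
\end{proof}

Applied to the window of the first job that misses its deadline, the two lemmas give $1-\gamma<3U$. So a single window shows that $U\le(1-\gamma)/3$ is sufficient. The next section obtains the full bound by adding a second window.

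\section{New Analysis for G-RM}

\subsection{Utilization-Tensity Bound}

\begin{theorem}[Theorem 1 of \cite{jiang2020}]\label{thm:ut}
A set of sporadic DAG tasks with implicit deadlines is schedulable under G-RM on $m$ identical unit-speed processors if $\gamma\le1$ and
\begin{equation}\label{eq:bound}
U\le\frac{(1-\gamma)(2-\gamma)}{4-\gamma}.
\end{equation}
\end{theorem}

\begin{proof}
Since $U$ and $\gamma$ are positive, the hypotheses give $\gamma<1$ and $U<(1-\gamma)/2$. Suppose that some deadline is missed. Let $d$ be the earliest one, missed by a job of $\tau_k$. This job is pending throughout $I=[d-T_k,d)$.

\smallskip
\noindent\textbf{First window.}
Let $N_j$ be the number of jobs of $\tau_j$ that execute in $I$. Among the tasks with $T_j\le T_k$, let $\tau_i$ maximize $N_jT_j$, and put $S=N_iT_i$. Then
\begin{equation}\label{eq:each}
W_j(I)\le N_jC_j\le u_jS\qquad\text{whenever }T_j\le T_k.
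\end{equation}
Summing over these tasks and applying Lemma~\ref{lem:lower} to $\tau_k$, we get
\begin{equation}\label{eq:first}
(1-\gamma)T_k\le US.
\end{equation}
As $U<(1-\gamma)/2$, this forces $S>2T_k\ge2T_i$. Therefore $N_i\ge3$, that is, $T_i\le S/3$.

\smallskip
\noindent\textbf{Second window.}
Extend $I$ backwards to length $2S/3>T_k$ by adding the interval
\[
I'=[\,d-2S/3,\ d-T_k\,).
\]
The last of the $N_i$ jobs of $\tau_i$ is released before $d$, so the first is released before
\[
d-(N_i-1)T_i=d-S+T_i\le d-2S/3.
\]
This first job still executes in $I$, so it is pending throughout $I'$. Apply Lemma~\ref{lem:lower} to $\tau_i$ on $I'$ and to $\tau_k$ on $I$, and add. With $T_i\le S/3$, the result is
\begin{multline*}
m\Bigl(\frac{2S}{3}-\frac{\gamma S}{3}-\gamma T_k\Bigr)\\
\le\sum_{j:\,T_j\le T_i}W_j(I'\cup I)+\sum_{j:\,T_i<T_j\le T_k}W_j(I).
\end{multline*}
In the first sum $T_j\le S/3$, so by Lemma~\ref{lem:upper} each term is less than $u_j(2S/3+2S/3)=\frac43u_jS$. In the second sum, each term is at most $u_jS$ by (\ref{eq:each}). No task occurs twice, so the right side is less than $\frac43mUS$. Thus
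\begin{equation}\label{eq:second}
(2-\gamma)S-3\gamma T_k<4US.
\end{equation}

\smallskip
Now multiply (\ref{eq:first}) by $3\gamma$ and (\ref{eq:second}) by $1-\gamma>0$, and add. The terms in $T_k$ cancel, leaving
\[
(1-\gamma)(2-\gamma)S<(4-\gamma)US.
\]
Since $S>0$, this contradicts (\ref{eq:bound}).
\end{proof}

The same proof gives two small extensions. First, it never uses that the jobs of a task have the same DAG. Each job of $\tau_i$ may have its own DAG, of volume at most $C_i$ and critical path length at most $L_i$. Second, it uses only that $0<\gamma<1$ and that the sum in Lemma~\ref{lem:lower} is at least $m(|I|-\gamma T_i)$. If $m\ge2$ and $\gamma\le1$, both facts hold with $(1-1/m)\gamma$ in place of $\gamma$, by the first inequality of that lemma. In this case $\gamma$ may therefore be replaced by $(1-1/m)\gamma$ in (\ref{eq:bound}).

\subsection{Capacity Augmentation Bound}

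As in \cite{jiang2020}, the capacity augmentation bound comes from the point where the curve in (\ref{eq:bound}) meets the line $U=\gamma$.

\begin{theorem}[Theorem 2 of \cite{jiang2020}]\label{thm:cap}
For sporadic DAG tasks with implicit deadlines on identical processors, G-RM has capacity augmentation bound $\rho=(7+\sqrt{33})/4$.
\end{theorem}

\begin{proof}
The right side of (\ref{eq:bound}) equals
\[
f(\gamma)=(1-\gamma)\Bigl(1-\frac{2}{4-\gamma}\Bigr).
\]
Both factors are nonnegative and decreasing on $[0,1]$, so $f$ is decreasing there. The number $x=1/\rho=(7-\sqrt{33})/4$ lies in $(0,1)$ and satisfies $2x^2-7x+2=0$, which is equivalent to $f(x)=x$. If $U\le x$ and $\gamma\le x$, then $U\le f(x)\le f(\gamma)$, and Theorem~\ref{thm:ut} applies.
\end{proof}

\section{Related Work}

The statements of Theorems~\ref{thm:ut} and \ref{thm:cap} are due to Jiang et al.\ \cite{jiang2020}, who also evaluate the test (\ref{eq:bound}) experimentally. Their paper contains two further tests that use the parameters of individual tasks (Lemmas 16 and 19 there). Our argument does not pass through these tests, and we make no claim about them.

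Workload functions defined by a schedule on infinitely many processors were used for DAG tasks by Bonifaci et al.\ \cite{bonifaci2013} to obtain speedup bounds. Li et al.\ \cite{li2014} used them for capacity augmentation bounds, and Jiang, Sun, Tang and Guan \cite{jiangEDF} for a utilization-tensity bound under global earliest-deadline-first scheduling. Other utilization-based tests for DAG tasks under G-RM were given by Chen and Agrawal \cite{chen2014} and by Chen, Huang and Liu \cite{chen2015}.

The tools in our proof are well known. Lemma~\ref{lem:lower} goes back to Graham \cite{graham1969}, and Lemma~\ref{lem:upper} is a coarse form of the workload bounds used for sequential tasks \cite{baker2003,bertogna2009}. Baker \cite{baker2003} extended the window of a missed deadline backwards to control the work carried into it. The step closest to ours appears in the analysis of self-suspending tasks on one processor by Chen, Huang and Nelissen \cite{chen2016}. They go through the tasks in priority order, may move the start of the window back to the release of an unfinished job, and leave lower-priority tasks out of the added part. We leave them out of $I'$ in the same way. What we add is the choice of the task that maximizes $N_jT_j$, and the observation that one extension, to length $2S/3$, then gives exactly (\ref{eq:bound}).

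\section{Conclusions}

For sporadic DAG tasks with implicit deadlines under G-RM, we have derived the utilization-tensity bound of Jiang et al., and with it their capacity augmentation bound $(7+\sqrt{33})/4$, from the two counting inequalities (\ref{eq:first}) and (\ref{eq:second}).

The proof does not show that either bound is tight. It charges every job that overlaps a window with its whole volume, and it extends the window only once. It would be interesting to know how far the bounds improve when either step is refined.

\end{document}
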